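# SPECTRAL CONVERGENCE OF GENERALIZED GRAPH LAPLACIAN LEARNING ON MANIFOLDS UNDER AN ℓ₁ PENALTY OR NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The eigenvectors of a learned generalized graph Laplacian (GGL) are used as a Fourier basis for the data. We determine what this basis converges to when the $n$ vertices are random points of a closed connected $d$-dimensional manifold with a smooth positive density $\rho$. The input may be the Gram matrix of a point cloud on a sphere, or the sample correlation matrix of sufficiently many noisy observations of a smooth Gaussian field. Let $a$ be the sum of the $\ell_1$ parameter and the noise fraction. We assume that $a$ is bounded away from one and that $a\gg(\log n)^{1+2/d}n^{-2/d}$. Although all edges are allowed, the estimator connects only vertices within distance $O((a/n)^{1/(d+2)})$, and its weights converge to a kernel that depends only on $d$. Each fixed rescaled eigenvalue converges to the corresponding eigenvalue of $-\kappa_d\,\rho^{-1}\operatorname{div}(\rho^{d/(d+2)}\nabla)$, and the eigenvectors converge as well. For a uniform density, the limit is a multiple of the Laplace–Beltrami operator.

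***Index Terms*—** Graph learning, generalized graph Laplacian, manifold learning, spectral convergence, M-matrix

## 1. INTRODUCTION

A weighted graph is often learned for the sake of its spectrum. The low eigenvectors of its Laplacian define the smooth signals, and they underlie graph filtering, spectral partitioning and dimension reduction [1, 2]. When the vertices are sensors in a field or points on a surface, one hopes that these eigenvectors describe the underlying space.

We study this question for the *generalized graph Laplacian* (GGL) problem [3, 4, 5]. Given an $n\times n$ correlation matrix $C$ and $\alpha\ge0$, it reads

$$\min_{X\succ0,\ X_{ij}\le0\ (i\ne j)}\ \Phi(X)=\operatorname{tr}(CX)-\log\det X+\alpha\sum_{i\ne j}|X_{ij}|. \tag{O}$$

Deng and So [6] showed that the penalty amounts to soft-thresholding $C$, and they solved the resulting problem by a proximal point algorithm. Lawrence [7] proposed a closely related Gaussian model for manifold learning, under the name maximum entropy unfolding.

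Existing results say little about the low spectrum of the solution. Lauritzen, Uhler and Zwiernik [8] studied its support. Soloff, Guntuboyina and Jordan [9] proved consistency in a loss that averages over the whole spectrum, and showed that the smallest eigenvalue can nevertheless be inconsistent. The learned graph is often dense [10], and for combinatorial Laplacians a large $\ell_1$ penalty even makes it complete [11].

In contrast, spectral convergence is well understood when the weights are *prescribed* by a kernel or a nearest-neighbor rule [12, 13, 14, 15, 16]. Among optimized weights, the closest results concern optimal transport. Wormell and Reich [17] proved spectral convergence for Sinkhorn-scaled kernels, and Zhang et al. [18] related quadratically regularized transport to a Laplace-type operator. In these two models each weight is an explicit function of one distance and two vertex potentials. In (O) the weights are coupled through a dense inverse, and no bandwidth is specified. To our knowledge, no continuum limit was known for it.

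Our contributions are two-fold, and both hold under the sampling and correlation assumptions of Section 2. 1) We prove that the solution of (O) is spectrally equivalent to a neighborhood graph whose radius the problem selects by itself. The main tool is a maximum principle for inverse M-matrices. 2) We identify the limit of the weights through a variational problem on $\mathbb R^d$, and deduce convergence of the eigenvalues and eigenvectors. We do not assume that the data follow a GGL model.

## 2. DATA MODEL AND MAIN RESULTS

Let $M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. Let $\mu=\rho\,\mathrm{vol}$ be a probability measure with $\rho$ smooth and positive. Let $\delta$ be a continuous symmetric function on $M\times M$ that is positive off the diagonal and satisfies $\delta(x,y)/\operatorname{dist}(x,y)^2\to1$ uniformly as $\operatorname{dist}(x,y)\to0$.

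For each $n$ we are given points $x_1,\dots,x_n\in M$, a symmetric matrix $C$, a penalty $\alpha$, and an *offset* $a=a_n\in(0,a_0]$, where $a_0<1$ is fixed. Only $C$ and $\alpha$ enter (O). Put

$$r_{ij}=\operatorname{dist}(x_i,x_j),\qquad \gamma=1-a,\qquad h=(a/n)^{1/(d+2)},\qquad N=nh^d=a/h^2 .$$

Asymptotic notation refers to $n\to\infty$ and is uniform over vertices. Inequalities are asserted for large $n$. Implied constants depend on $M,\rho,\delta,a_0$ and on auxiliary objects that are held fixed. We make two assumptions.

**(A1)** $N\to\infty$, and $M$ has a measurable partition $U_1,\dots,U_n$ with $\mu(U_i)=(1+o(1))/n$ and $\sup_{x\in U_i}\operatorname{dist}(x,x_i)=o(h)$.

**(A2)** $C_{ii}=1$, and for $i\neq j$,
$$K_{ij}:=C_{ij}-\alpha=1-a-\tfrac12\delta(x_i,x_j)+o(h^2+r_{ij}^2).$$

**Lemma 1.** *Let the $x_i$ be i.i.d. with law $\mu$, and let $N/\log n\to\infty$, that is, $a\gg(\log n)^{1+2/d}n^{-2/d}$. Then (A1) and (A2) hold almost surely in each of the following models.*

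*(a) Point clouds. $M$ is a submanifold of the unit sphere of $\mathbb R^k$, $C_{ij}=\langle x_i,x_j\rangle$, and $a=\alpha$.*

*(b) Random fields. Let $f$ be a centered Gaussian field on $M$, independent of the points, with constant variance $1-\sigma^2$ and $\mathbb E(f(x)-f(y))^2=\delta(x,y)$. Let $C$ be the uncentered sample correlation matrix of $k$ independent copies of $(f(x_i)+\sigma\xi_i)_{i\le n}$, where the $\xi_i$ are independent standard Gaussians. Suppose that $a=\alpha+\sigma^2$ and $k\gg(1+\sigma^4h^{-4})\log n$.*

Model (b) includes every smooth field of constant variance with nondegenerate gradient and no two perfectly positively correlated sites, if $M$ carries the metric induced by the field [19]. It allows $\alpha=0$ when $\sigma>0$.

*Proof.* Choose $\eta\to0$ with $\eta^dN/\log n\to\infty$, and take the Voronoi cells of a maximal $\eta h$-separated set. By the Chernoff bound, with probability at least $1-n^{-2}$ each cell contains $1+o(1)$ times its expected number of points. Splitting each cell into pieces of equal mass, one per point, gives (A1).

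In (a), take $\delta(x,y)=|x-y|^2$. In (b), the population correlation is $R_{ij}=1-\sigma^2-\delta(x_i,x_j)/2$. Put $\eta=\sqrt{\log n/k}$. With probability at least $1-n^{-2}$, every $2\times2$ sample covariance is within a factor $1\pm O(\eta)$ of its mean in the semidefinite order. Then $C_{ij}=R_{ij}+O(\eta)$ and $1-C_{ij}^2=(1+O(\eta))(1-R_{ij}^2)$. Use the first estimate if $R_{ij}\le1/2$ and the second otherwise. This gives $|C_{ij}-R_{ij}|\lesssim\eta(1-R_{ij})=o(h^2+r_{ij}^2)$. The Borel–Cantelli lemma completes the proof. ∎

For $g\in\mathbb R^n$ and fixed $t>0$, write $\bar g=\sum_ig_i1_{U_i}$ and

$$\|g\|_n^2=\frac1n\sum_ig_i^2,\qquad \mathcal D_t(g)=\frac1{nNh^2}\sum_{r_{ij}\le th}(g_i-g_j)^2 .$$

Thus $\mathcal D_t$ is the normalized energy of the neighborhood graph of radius $th$. The symbol $\circ$ denotes the entrywise product.

**Theorem 1.** *Under (A1) and (A2), for large $n$ Problem (O) has a unique solution $\hat X$, and the following hold.*

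*(i) Every edge of $\hat X$ satisfies $r_{ij}\lesssim h$.*

*(ii) $\hat X_{ii}=(1+O(1/N))/a$, $|\hat X_{ij}|\lesssim1/(aN)$ for $i\ne j$, and every vertex has $\asymp N$ neighbors.*

*(iii) The vector $\varphi=\hat X^{-1}\mathbf 1/(\gamma n)$ has entries $1+O(h)$, and for all $g$,*
$$\frac Nn(\varphi\circ g)^T\hat X(\varphi\circ g)\asymp\mathcal D_1(g)+h^d\|g\|_n^2 .$$

The penalty therefore acts as a bandwidth. The graph has $\asymp n^{(d+4)/(d+2)}a^{d/(d+2)}$ edges, an order that *increases* with $\alpha$, whereas soft-thresholding retains $\asymp n^2$ pairs. By (i), $\hat X$ also solves (O) under any connectivity constraint that permits all pairs within a large enough multiple of $h$.

To describe the weights, let $\mathcal P$ be the set of bounded, compactly supported, radial probability densities on $\mathbb R^d$. Put $F(\lambda)=-\log(1-\lambda)-\lambda$ and

$$\mathcal J(p)=\frac12m_2(p)+\frac1{(2\pi)^d}\int F(\hat p(\xi))\,d\xi,\qquad m_2(p)=\int|z|^2p(z)\,dz, \tag{1}$$

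where $\hat p(\xi)=\int e^{-i\xi\cdot z}p(z)\,dz$. Keeping only the term $\lambda^2/2$ of $F$ would give a quadratic regularization as in [18].

Let $\omega(x,y)=(\rho(x)\rho(y))^{1/(2d+4)}$, $\omega_{ij}=\omega(x_i,x_j)$ and $z_{ij}=\omega_{ij}r_{ij}/h$. For a radial function $q$, regarded as a function of the radius, define

$$Q[q]_{ij}=\frac{q(z_{ij})}{N\omega_{ij}^2}.$$

Write $\hat X=D-W$, where $D$ is diagonal and $W$ has zero diagonal. For $p\in\mathcal P$, let $p^\varepsilon$ be its convolution with a fixed smooth member of $\mathcal P$ scaled by $\varepsilon\le1$.

**Theorem 2.** *The functional $\mathcal J$ has a unique minimizer $p_*$ on $\mathcal P$. Under (A1) and (A2),*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ h^d\,\|aW-Q[p_*^\varepsilon]\|_F^2=0 .$$

This bounds a relative error, since $h^d\|aW\|_F^2\asymp1$ by Theorem 1. Finally, put

$$\kappa_d=\frac{m_2(p_*)}{2d}>0,\qquad \mathcal Lu=-\frac1\rho\operatorname{div}\!\big(\rho^{d/(d+2)}\nabla u\big).$$

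The operator $\mathcal L$ is self-adjoint on $L^2(\mu)$. Eigenvalues are listed in increasing order, with multiplicity.

**Theorem 3.** *Under (A1) and (A2), for every fixed $m$,*
$$N\lambda_m(\hat X)\to\kappa_d\,\lambda_m(\mathcal L).$$
*Let $f^1,\dots,f^m$ be eigenvectors for the $m$ smallest eigenvalues of $\hat X$, orthonormal for $\|\cdot\|_n$. Then every subsequence has a further subsequence along which $\bar f^1,\dots,\bar f^m$ converge in $L^2(\mu)$ to orthonormal eigenfunctions of $\mathcal L$ with eigenvalues $\lambda_1(\mathcal L),\dots,\lambda_m(\mathcal L)$.*

## 3. LOCALITY OF THE LEARNED GRAPH

We assume (A1) and (A2) from now on. A ball of radius $r\gtrsim h$, with $r$ at most the diameter of $M$, contains $\asymp nr^d$ vertices. Set $K_{ii}=\gamma$. For some $c>0$,

$$\gamma-O(h^2+r_{ij}^2)\le K_{ij}\le\gamma+o(h^2)-c\,r_{ij}^2. \tag{2}$$

As in [6], on the feasible set we have $\Phi(X)=\operatorname{tr}X+\sum_{i\ne j}K_{ij}X_{ij}-\log\det X$. Since $K_{ij}\le1-a/2$, this is at least $\operatorname{tr}(\Sigma_0X)-\log\det X$, where $\Sigma_0=\frac a2I+(1-\frac a2)\mathbf 1\mathbf 1^T\succ0$. Hence $\hat X$ exists, and it is unique by strict convexity.

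The matrix $\Sigma=\hat X^{-1}$ is entrywise nonnegative, being the inverse of an M-matrix. The optimality conditions [3, 4] are

$$\Sigma_{ii}=1,\qquad\Sigma_{ij}\ge K_{ij},\qquad\Sigma_{ij}=K_{ij}\ \text{ if }W_{ij}>0. \tag{3}$$

Put $e_i=1/D_{ii}$, $b_{ij}=e_iW_{ij}$, $b_i=(b_{ij})_j$ and $s_i=\sum_jb_{ij}$. Let $\mathbf 1_i$ be the $i$th unit vector. From $\Sigma\hat X=I$ we get $\Sigma b_i=\Sigma\mathbf 1_i-e_i\mathbf 1_i$, and consequently

$$1-e_i=b_i^T\Sigma b_i=\sum_jb_{ij}K_{ij},\qquad\Sigma_{ij}=b_{ij}e_j+b_i^T\Sigma b_j\quad(i\ne j). \tag{4}$$

Because $\Sigma\succ0$, it follows that

$$\Sigma_{ij}\le b_{ij}e_j+1-\tfrac12(e_i+e_j)\qquad(i\ne j). \tag{5}$$

We use the classical domination principle of potential theory [20].

**Lemma 2.** *If $u,v\ge0$ and $\Sigma u\ge\Sigma v$ on the support $T$ of $v$, then $\Sigma u\ge\Sigma v$ everywhere.*

*Proof.* Let $w=\Sigma(u-v)$, and let $S$ be the complement of $T$. Then $\hat X_{SS}w_S=u_S+W_{ST}w_T\ge0$, and $\hat X_{SS}^{-1}\ge0$ entrywise. ∎

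Let $\beta=\max_i(a-e_i)_+$. For a set $T$ of vertices, let $u_T$ be the uniform probability vector on $T$.

**Lemma 3.** *We have $s_i\lesssim1$, $e_i\le3a$ and $\beta=o(1)$. Moreover, if $|T|\gtrsim N$, then every entry of $\Sigma u_T$ is at most $\gamma+\beta+O(h^2)$.*

*Proof.* Partition $M$ into $O(1)$ cells within each of which $K_{jl}\ge\gamma/2$. Since $\Sigma\ge0$ entrywise, the Cauchy–Schwarz inequality gives $1\ge b_i^T\Sigma b_i\gtrsim s_i^2$.

Next, $e_i\le v^T\Sigma v$ whenever $v_i=1$. Taking $v=\mathbf 1_i-\mathbf 1_j$ with $j\ne i$ and $r_{ij}\le h$ gives $e_i\le2a+O(h^2)\le3a$. Summing (5) over $j\in T$, and using $\Sigma_{ii}=\gamma+a$, gives $(\Sigma u_T)_i\le\gamma+\beta+O(a/|T|)$. This is the last claim, because $a/N=h^2$.

It remains to bound $\beta$. Suppose that $\beta>0$, and choose $i$ with $e_i=a-\beta$. Let $T$ consist of the vertices within distance $h$ of $x_i$. For a neighbor $j$ of $i$, uniform continuity of $\delta$ gives $\Sigma_{tj}\ge K_{ij}-o(1)$ for all $t\in T$. Also $K_{ij}=\Sigma_{ij}\ge0$. Apply Lemma 2 to $\mathbf 1_j$ and a multiple of $u_T$. For all neighbors $j,l$ of $i$, we obtain

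$$\Sigma_{jl}\ge\frac{\min_{t\in T}\Sigma_{tj}}{\max_{t\in T}(\Sigma u_T)_t}\,(\Sigma u_T)_l\ge\frac{K_{ij}K_{il}}{\gamma+\beta}-o(1).$$

Thus $G_{jl}:=\Sigma_{jl}-K_{ij}K_{il}/(\gamma+\beta)$ is at least $-o(1)$.

Fix $\eta>0$, and partition $M$ into a fixed number $m_\eta$ of cells within each of which $K_{jl}\ge\gamma-\eta$. For neighbors $j,l$ in the same cell,

$$G_{jl}\ge\gamma-\eta-\frac{\gamma^2}{\gamma+\beta}-o(1)\ge\gamma\beta-\eta-o(1).$$

By (4), $\sum_{j,l}b_{ij}b_{il}G_{jl}=0$ and $s_i>0$. If $\gamma\beta\ge2\eta$, however, this sum is at least $(\eta/m_\eta-o(1))s_i^2>0$. Hence $\gamma\beta<2\eta$ for large $n$. ∎

The next lemma is the key step. The constraint (3) lets $\Sigma_{ij}$ fall quadratically with distance, but the domination principle lets it fall only linearly. A long pair therefore cannot satisfy (3) with equality.

**Lemma 4.** *We have $\beta=o(h^2)$ and $\Sigma_{ij}\ge\gamma-O(h^2+hr_{ij})$ for all $i,j$. Every edge satisfies $r_{ij}\lesssim h$.*

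*Proof.* Put $r=(h^2+\beta)^{1/2}=o(1)$. For $y\in M$, let $T(y)$ consist of the vertices within distance $r$ of $y$, and put $G_y=\Sigma u_{T(y)}$. By Lemma 3, $G_y\le\gamma+O(r^2)$ everywhere. If $\operatorname{dist}(y,y')\le r$, then (2) and (3) give $G_y\ge\gamma-O(r^2)$ on $T(y')$. Lemma 2 now yields

$$G_y\ge(1-O(r^2))\,G_{y'}\quad\text{everywhere}.$$

In the same way, $\Sigma\mathbf 1_j\ge(1-O(r^2))G_{x_j}$. Follow a geodesic from $x_j$ to $x_i$ in at most $1+r_{ij}/r$ steps of length at most $r$. Since $(G_{x_i})_i\ge\gamma-O(r^2)$, Bernoulli's inequality gives

$$\Sigma_{ij}\ge\gamma-O(r^2+r\,r_{ij}). \tag{6}$$

On an edge, $\Sigma_{ij}=K_{ij}$. Comparing (6) with (2) shows that $r_{ij}\lesssim r$.

Now fix $i$, and let $y_j\in\mathbb R^d$ be the normal coordinates of its neighbors, centered at $x_i$. For neighbors $j,l$, (A2) gives

$$K_{ij}=\gamma-\tfrac12|y_j|^2+o(r^2),\qquad K_{jl}=\gamma-\tfrac12|y_j-y_l|^2+o(r^2).$$

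Put $v=\sum_jb_{ij}|y_j|^2=O(r^2)$, and note that $\frac12\sum_{j,l}b_{ij}b_{il}|y_j-y_l|^2\le s_iv$. By (4) and (3),

$$\begin{aligned}e_i&=1-2\sum_jb_{ij}K_{ij}+b_i^T\Sigma b_i\\&\ge a+\gamma(s_i-1)^2-(s_i-1)v-o(r^2)\\&\ge a-\frac{v^2}{4\gamma}-o(r^2).\end{aligned}$$

Hence $\beta=o(h^2+\beta)$. It follows that $\beta=o(h^2)$ and $r\asymp h$. ∎

Let $P=D^{-1/2}WD^{-1/2}$. Since $P\ge0$ entrywise and $I-P\succ0$, the Perron–Frobenius theorem places the spectrum of $P$ in $(-1,1)$. The next lemma excludes bottlenecks, by showing that nearby vertices share their neighbors.

**Lemma 5.** *We have $e_i=a(1+O(1/N))$, $s_i=1+O(h^2)$ and $b_{ij}\lesssim1/N$. There is a constant $c_1>0$ such that $(P^2)_{ij}\gtrsim1/N$ whenever $r_{ij}\le c_1h$.*

*Proof.* Average (5) over the vertices $j\ne i$ with $r_{ij}\le h$. The left side is at least $\gamma-O(h^2)$, and $e_j\ge a-o(h^2)$. This gives $e_i\le a+O(h^2)$, which proves the first claim. Then (4) gives $1-e_i=\gamma s_i+O(h^2)$, which proves the second. On an edge, (4) and Lemma 4 give

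$$b_{ij}e_j\le K_{ij}-(\gamma-O(h^2))s_is_j=O(h^2),$$

which proves the third. In particular, $P_{ij}$, $b_{ij}$ and $aW_{ij}$ agree up to factors $1+o(1)$.

Let $i\ne j$ with $r_{ij}\le h$, and put $w=b_i-b_j$. By (3), $(\Sigma b_i)_l\ge K_{li}$ for $l\ne i$, with equality on the support of $b_i$. At $l=i$ we have $(\Sigma b_i)_i=1-e_i\ge K_{ii}-O(h^2)$. Therefore

$$w^T\Sigma b_i\le\sum_lw_lK_{li}+O(h^2/N).$$

Adding the same inequality with $i$ and $j$ exchanged gives

$$w^T\Sigma w\le\sum_lw_l(K_{li}-K_{lj})+O(h^2/N)\le O(hr_{ij})+o(h^2).$$

The last step uses $\|w\|_1\lesssim1$ and $|r_{li}^2-r_{lj}^2|\lesssim hr_{ij}$ on the support of $w$.

Since $\hat X\preceq2D$, we have $\Sigma\succeq\frac a4I$. Hence $\|w\|_2^2\le(O(r_{ij}/h)+o(1))/N$. On the other hand, each $b_i$ has $O(N)$ nonzero entries with sum $1+o(1)$, so $\|b_i\|_2^2\gtrsim1/N$. If $c_1$ is small enough and $r_{ij}\le c_1h$, then

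$$2\,b_i^Tb_j=\|b_i\|_2^2+\|b_j\|_2^2-\|w\|_2^2\gtrsim1/N .$$

This also holds for $i=j$. Finally, $(P^2)_{ij}=(1+o(1))\,b_i^Tb_j$. ∎

We also need some facts about neighborhood graphs. The smoothing argument follows [13, 14].

**Lemma 6.** *Fix $t,t'>0$. There is a linear map $\Lambda:\mathbb R^n\to C^\infty(M)$ such that*
$$h^{-2}\|\Lambda g-\bar g\|_{L^2(\mu)}^2+\|\nabla\Lambda g\|_{L^2(\mu)}^2\lesssim\mathcal D_t(g). \tag{7}$$
*Moreover, $\mathcal D_{t'}\lesssim\mathcal D_t$. The $m$th eigenvalue of the form $h^2\mathcal D_t$ relative to $\|\cdot\|_n^2$ is $\gtrsim\min\{1,h^2(m-1)^{2/d}\}$, uniformly in $m$.*

*Proof.* Let $\Lambda g(x)$ be the $\mu$-average of $\bar g$ with a smooth bump weight supported in the ball $B(x,th/2)$. The normalized weight is $O(h^{-d})$, its gradient in $x$ is $O(h^{-d-1})$, and $\Lambda$ preserves constants. Thus both $|\Lambda g(x)-\bar g(x)|$ and $h|\nabla\Lambda g(x)|$ are

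$$\lesssim h^{-d}\int_{B(x,th/2)}|\bar g(y)-\bar g(x)|\,d\mu(y).$$

Squaring, integrating and using (A1) gives (7).

For smooth $u$ and small $R$, integration along geodesics gives $\iint_{\operatorname{dist}\le R}(u(x)-u(y))^2\,d\mu\,d\mu\lesssim R^{d+2}\|\nabla u\|^2$. Apply this with $u=\Lambda g$ and $R=2t'h$, and bound the contribution of $\bar g-\Lambda g$ by (7). This gives $\mathcal D_{t'}\lesssim\mathcal D_t$.

Suppose that $h^2\mathcal D_t\le\tau\|\cdot\|_n^2$ on an $m$-dimensional subspace, where $\tau$ is below a small constant. On that subspace, (7) gives $\|\Lambda g\|\ge\frac12\|g\|_n$ and $\|\nabla\Lambda g\|^2\lesssim\tau h^{-2}\|g\|_n^2$. The min–max principle and Weyl's law on the connected manifold $M$ give $\tau h^{-2}\gtrsim(m-1)^{2/d}$. ∎

*Proof of Theorem 1.* Parts (i) and (ii) follow from Lemmas 4 and 5. Lemma 4 gives $\varphi_i\ge1-O(h)$. Lemma 3, with $T$ the whole vertex set, gives $\varphi_i\le1+O(h^2)$. Since $\hat X\varphi=\mathbf 1/(\gamma n)$, expanding the bilinear form gives

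$$\begin{aligned}\mathcal B_n(g,g')&:=\frac Nn(\varphi\circ g)^T\hat X(\varphi\circ g')\\&=\frac1{2nh^2}\sum_{i,j}aW_{ij}\varphi_i\varphi_j(g_i-g_j)(g'_i-g'_j)+\frac{h^d}{\gamma n}\sum_i\varphi_ig_ig'_i .\end{aligned} \tag{8}$$

Take $g'=g$. By (i), (ii) and Lemma 6, the first term is $\lesssim\mathcal D_1(g)$. For the reverse bound, the row sums of $P$ are bounded, so

$$\sum_{i,j}(P^2)_{ij}(g_i-g_j)^2\lesssim\sum_{i,j}P_{ij}(g_i-g_j)^2 .$$

By Lemmas 5 and 6, the first term of (8) is then $\gtrsim\mathcal D_{c_1}(g)\gtrsim\mathcal D_1(g)$. ∎

## 4. THE LIMITING KERNEL

We first record some properties of (1). The function $F$ is nonnegative on $[-1,1)$, with $F(0)=0$ and $F''\ge1/4$. For $p\in\mathcal P$, the transform $\hat p$ is real and lies in $L^2$. It also satisfies $1-|\hat p(\xi)|\gtrsim\min\{1,|\xi|^2\}$, with a constant depending on $p$. Hence $F(|\hat p|)$ is integrable. Dominated convergence then gives $\mathcal J(p^\varepsilon)\to\mathcal J(p)$ and

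$$\frac1{(2\pi)^d}\int F(\hat p)\,d\xi=\sum_{l\ge2}\frac{p^{*l}(0)}l, \tag{9}$$

where $p^{*l}$ is the $l$-fold convolution. By strict convexity, $\mathcal J$ has at most one minimizer on $\mathcal P$. Put

$$\mathcal J_*=\inf_{\mathcal P}\mathcal J,\qquad Z=\int\rho^{d/(d+2)}\,d\mathrm{vol}=\int\omega(x,x)^{-2}\,d\mu(x).$$

Consider matrices whose entries are $O(1/N)$ and vanish unless $r_{ij}\lesssim h$. Write $B\simeq B'$ if two such matrices differ entrywise by $o(1/N)$. Each row has $O(N)$ nonzero entries, so this relation is preserved under products.

**Lemma 7.** *Let $q,q'$ be continuous, radial and compactly supported. Then*
$$\sum_jQ[q]_{ij}\to\int q,\qquad Q[q]\,Q[q']\simeq Q[q*q'],\qquad h^d\operatorname{tr}Q[q]\to Zq(0).$$
*If also $q\in\mathcal P$, there is a symmetric doubly stochastic matrix $\tilde Q\simeq Q[q]$.*

*Proof.* By (A1), the sums are Riemann sums for $\mu$ with mesh $o(h)$. On a ball of radius $O(h)$ about $x_i$, the metric is Euclidean and $\rho$ and $\omega$ are constant, up to factors $1+o(1)$. In normal coordinates $y$, substitute $z=\omega y/h$. Since $\rho=\omega^{d+2}$, the measure $n\rho\,dy/(N\omega^2)$ becomes $dz$. This proves the first two statements. The third follows from $h^d\operatorname{tr}Q[q]=q(0)\,n^{-1}\sum_i\omega_{ii}^{-2}$.

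For the last statement, let $\eta\to0$ so slowly that each deficit $t_i=1-(1-\eta)\sum_jQ[q]_{ij}$ lies in $[\eta/2,2\eta]$. Group the vertices by the Voronoi cells of a maximal $h$-separated set, so that each group has $\asymp N$ vertices. For $i,j$ in the same group $T$, add $t_it_j/\sum_{l\in T}t_l=O(\eta/N)$ to the corresponding entry of $(1-\eta)Q[q]$. The resulting matrix has row sums one. ∎

The discrete counterpart of $\mathcal J$ is

$$J_n(B)=\frac1{2a}\sum_{i,j}B_{ij}r_{ij}^2+\operatorname{tr}F(B).$$

**Lemma 8.** $\limsup_n h^dJ_n(P)\le Z\mathcal J_*$.

*Proof.* For feasible $X$,

$$\Phi(X)=a\operatorname{tr}X+\gamma\mathbf 1^TX\mathbf 1+\sum_{i\ne j}(\gamma-K_{ij})|X_{ij}|-\log\det X .$$

When $r_{ij}\lesssim h$, we have $\gamma-K_{ij}=\frac12r_{ij}^2+o(h^2)$. Also $nh^2/a=h^{-d}$.

For $X=\hat X$, use $\mathbf 1^T\hat X\mathbf 1\ge0$ and $aD_{ii}-\log D_{ii}\ge1+\log a$. Since $\operatorname{tr}P=0$, we also have $-\log\det(I-P)=\operatorname{tr}F(P)$. Together these give

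$$\Phi(\hat X)\ge n(1+\log a)+J_n(P)-o(h^{-d}).$$

Fix a smooth $q\in\mathcal P$, take $\tilde Q$ from Lemma 7, and put $\vartheta=1-a/n$. The matrix $X_0=(I-\vartheta\tilde Q)/a$ is feasible, and $\mathbf 1^TX_0\mathbf 1=1$. Hence

$$\Phi(X_0)=n(1+\log a)+J_n(\vartheta\tilde Q)+o(h^{-d}).$$

By optimality, $J_n(P)\le J_n(\vartheta\tilde Q)+o(h^{-d})$.

We now compute the limit of $h^dJ_n(\vartheta\tilde Q)$. By Lemma 7, its distance term tends to $Zm_2(q)/2$, and $h^d\operatorname{tr}\tilde Q^l\to Zq^{*l}(0)$ for each fixed $l$. It remains to control the tail of the series

$$\operatorname{tr}F(\vartheta\tilde Q)=\sum_{l\ge2}\frac{\vartheta^l}{l}\operatorname{tr}\tilde Q^l .$$

Since $(q*q)(0)>0$, there is $t>0$ such that $(\tilde Q^2)_{ij}\gtrsim1/N$ for $r_{ij}\le th$. As $\tilde Q^2$ is doubly stochastic, $g^T(I-\tilde Q^2)g\gtrsim nh^2\mathcal D_t(g)$. By Lemma 6, the $m$th largest eigenvalue of $\tilde Q^2$ is at most $1-c\min\{1,h^2(m-1)^{2/d}\}$ for some $c\in(0,1)$. Therefore

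$$\operatorname{tr}\tilde Q^{2l}\le1+\sum_{m\ge1}e^{-clh^2m^{2/d}}+(1-c)^{l-1}\operatorname{tr}\tilde Q^2\le1+O(h^{-d}l^{-d/2}).$$

Also $|\operatorname{tr}\tilde Q^{2l+1}|\le\operatorname{tr}\tilde Q^{2l}$. So the terms with $l>L$ contribute at most $\log(n/a)+O(h^{-d}L^{-d/2})$, and $\log(n/a)=(d+2)\log(1/h)=o(h^{-d})$.

Let $n\to\infty$ and then $L\to\infty$. By (9), $h^dJ_n(\vartheta\tilde Q)\to Z\mathcal J(q)$. Since $\mathcal J(p^\varepsilon)\to\mathcal J(p)$, the infimum over smooth $q\in\mathcal P$ is $\mathcal J_*$. ∎

*Proof of Theorem 2.* Define a rotation-invariant measure $\nu_n$ on $\mathbb R^d$ by its action on radial functions $g$:

$$\nu_n(g)=\frac{h^d}Z\operatorname{tr}(Q[g]P)=\frac1{nZ}\sum_{i,j}P_{ij}\,\omega_{ij}^{-2}\,g(z_{ij}).$$

By Lemmas 4 and 5, these measures are supported in a fixed ball and their masses tend to one. Since $P_{ij}\lesssim1/N$, Lemma 7 gives $\limsup_n\nu_n(g)\lesssim\int g$ for continuous compactly supported $g\ge0$, with a constant independent of $g$. Thus every subsequence has a further subsequence that converges weakly to a density $\nu\in\mathcal P$. Work along such a subsequence. The distance term of $h^dJ_n(P)$ equals $\frac Z2\nu_n(|z|^2)$, and it tends to $\frac Z2m_2(\nu)$.

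Fix $\theta\in[1/2,1)$ and put $F_\theta(\lambda)=F(\theta\lambda)$. Then $F_\theta\le F$ on $[-1,1)$ and $F_\theta''\ge1/16$ on $[-1,1]$. Let $q=\nu^\varepsilon$, and take $\tilde Q$ from Lemma 7.

Klein's inequality [21] states that $\operatorname{tr}[f(B)-f(B')-f'(B')(B-B')]\ge0$ for symmetric $B,B'$, whenever $f$ is convex and differentiable on an interval containing their spectra. Applied to $f(\lambda)=F_\theta(\lambda)-\lambda^2/32$, it gives

$$\operatorname{tr}F(P)\ge\operatorname{tr}F_\theta(\tilde Q)+\sum_{l\ge1}\theta^{l+1}\operatorname{tr}\big(\tilde Q^l(P-\tilde Q)\big)+\frac1{32}\|P-\tilde Q\|_F^2. \tag{10}$$

By Lemma 7,

$$h^d\operatorname{tr}\big(\tilde Q^l(P-\tilde Q)\big)\to Z\int q^{*l}(\nu-q),$$

and this limit is at most $Z\|q\|_2\|\nu-q\|_2$ in absolute value. Before the limit, these quantities and $h^d\operatorname{tr}\tilde Q^{l+1}$ are bounded uniformly in $l\ge1$ and $n$. Indeed, $\tilde Q$ has operator norm one and $\|P\|_F^2+\|\tilde Q\|_F^2\lesssim h^{-d}$. We may therefore pass to the limit term by term, both in the sum in (10) and in the power series of $\operatorname{tr}F_\theta(\tilde Q)$.

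Put $\Delta_\varepsilon=\limsup_nh^d\|P-\tilde Q\|_F^2$. Combining (10) with Lemma 8 gives

$$\frac{\Delta_\varepsilon}{32Z}+\frac{m_2(\nu)}2+\frac1{(2\pi)^d}\int F(\theta\hat q)\,d\xi\le\mathcal J_*+\frac{\|q\|_2\|\nu-q\|_2}{1-\theta}.$$

Let $\varepsilon\to0$, so that $q\to\nu$ in $L^2$, and use dominated convergence. Then let $\theta\uparrow1$ and use monotone convergence. We obtain

$$\frac1{32Z}\limsup_{\varepsilon\to0}\Delta_\varepsilon+\mathcal J(\nu)\le\mathcal J_* .$$

Hence $\nu$ minimizes $\mathcal J$ and $\Delta_\varepsilon\to0$. By Lemma 1(a), sequences satisfying (A1) and (A2) exist in every dimension, so $p_*$ exists for every $d$.

By uniqueness, every subsequential limit $\nu$ equals $p_*$. The argument therefore applies to the whole sequence. Finally, $aW\simeq P$ and $\tilde Q\simeq Q[q]$, and $B\simeq B'$ implies $h^d\|B-B'\|_F^2\to0$. ∎

## 5. CONVERGENCE ANALYSIS

Theorem 2 controls the weights only on average, which by itself would not rule out a thin cut. Theorem 1(iii) supplies the missing uniform control. We identify a smooth function $\zeta$ with the vector $(\zeta(x_i))_i$.

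**Lemma 9.** *Let $g=g^{(n)}\in\mathbb R^n$ satisfy $\mathcal D_1(g)=O(1)$ and $\bar g\to u$ in $L^2(\mu)$. Then for every smooth $\zeta$,*
$$\mathcal B_n(g,\zeta)\to\kappa_d\int u\,\mathcal L\zeta\,d\mu .$$

*Proof.* The last term of (8) tends to zero. Put $q=p_*^\varepsilon$ and $W'_{ij}=aW_{ij}\varphi_i\varphi_j$, so that $W'\simeq aW$. Both $W'$ and $Q[q]$ vanish unless $r_{ij}\le th$, where $t$ is independent of $\varepsilon$. On those pairs, $|\zeta_i-\zeta_j|\lesssim h$. By the Cauchy–Schwarz inequality, replacing $W'$ by $Q[q]$ in (8) causes an error

$$\lesssim\frac1{nh}\|W'-Q[q]\|_F\big(nNh^2\mathcal D_t(g)\big)^{1/2}\lesssim h^{d/2}\|W'-Q[q]\|_F. \tag{11}$$

By Theorem 2, this vanishes when $n\to\infty$ and then $\varepsilon\to0$.

Fix $\varepsilon$, and define

$$k_h(x,y)=\frac{q\big(\omega(x,y)\operatorname{dist}(x,y)/h\big)}{h^d\,\omega(x,y)^2},\qquad \mathcal A_h\zeta(x)=\frac1{h^2}\int k_h(x,y)\big(\zeta(x)-\zeta(y)\big)\,d\mu(y).$$

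Then $Q[q]_{ij}=k_h(x_i,x_j)/n$. The function $k_h(x,y)(\zeta(x)-\zeta(y))$ is $O(h^{1-d})$. On $U_i\times U_j$, it differs from its value at $(x_i,x_j)$ by $o(h^{1-d})$. By (A1) and the symmetry of $k_h$, for some fixed $t'$,

$$\begin{aligned}&\Big|\frac1{2nh^2}\sum_{i,j}Q[q]_{ij}(g_i-g_j)(\zeta_i-\zeta_j)-\int\bar g\,\mathcal A_h\zeta\,d\mu\Big|\\&\qquad\le\frac{o(h^{-1-d})}{n^2}\sum_{r_{ij}\le t'h}|g_i-g_j|=o(1)\,\mathcal D_{t'}(g)^{1/2}=o(1).\end{aligned}$$

Write $y=\exp_x(hw)$ and $\omega=\omega(x,x)$. For bounded $w$,

$$k_h(x,y)\,d\mu(y)=\big(\omega^dq(\omega w)+O(h)\big)\,dw,\qquad\zeta(x)-\zeta(y)=-h\langle\nabla\zeta(x),w\rangle+O(h^2).$$

The leading term of the product is odd in $w$, so $\mathcal A_h\zeta$ is uniformly bounded. For smooth $v$, symmetrizing and using the same expansions gives

$$\int v\,\mathcal A_h\zeta\,d\mu\to\frac{m_2(q)}{2d}\int\omega^{-2}\langle\nabla v,\nabla\zeta\rangle\,d\mu=\frac{m_2(q)}{2d}\int v\,\mathcal L\zeta\,d\mu .$$

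Thus $\mathcal A_h\zeta$ converges weakly in $L^2(\mu)$ to $\frac{m_2(q)}{2d}\mathcal L\zeta$. Since $\bar g\to u$ strongly, $\int\bar g\,\mathcal A_h\zeta\,d\mu$ tends to $\frac{m_2(q)}{2d}\int u\,\mathcal L\zeta\,d\mu$. Now let $\varepsilon\to0$, and use (11) and $m_2(q)\to m_2(p_*)$. ∎

*Proof of Theorem 3.* Let $\zeta^1,\dots,\zeta^m$ be the first $m$ orthonormal eigenfunctions of $\mathcal L$. They are smooth, so $\mathcal D_1(\zeta^l)=O(1)$. The Gram matrix of the vectors $\varphi\circ\zeta^l$ for $\|\cdot\|_n$ tends to the identity. By Lemma 9, the matrix $(\mathcal B_n(\zeta^l,\zeta^{l'}))$ tends to the diagonal matrix with entries $\kappa_d\lambda_l(\mathcal L)$. The min–max principle gives

$$\limsup_nN\lambda_m(\hat X)\le\kappa_d\lambda_m(\mathcal L). \tag{12}$$

Write the eigenvectors as $f^l=\varphi\circ g^l$ for $l\le m$. By (12) and Theorem 1(iii), $\mathcal D_1(g^l)=O(1)$. By (7) and Rellich's theorem, every subsequence has a further subsequence along which $\bar g^l\to u^l$ in $L^2(\mu)$ and $N\lambda_l(\hat X)\to\tau_l$ for all $l\le m$. Since $\varphi_i=1+O(h)$, we also have $\bar f^l\to u^l$, and the $u^l$ are orthonormal.

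For smooth $\zeta$, the eigenvalue equation gives

$$\mathcal B_n(g^l,\zeta)=N\lambda_l(\hat X)\cdot\frac1n\sum_if^l_i\varphi_i\zeta_i .$$

By Lemma 9, in the limit $\kappa_d\int u^l\mathcal L\zeta\,d\mu=\tau_l\int u^l\zeta\,d\mu$. Hence $u^l$ is an eigenfunction of $\kappa_d\mathcal L$ with eigenvalue $\tau_l$.

The functions $u^1,\dots,u^l$ are orthonormal and have eigenvalues at most $\tau_l$, so $\tau_l\ge\kappa_d\lambda_l(\mathcal L)$. By (12), equality holds. The limit does not depend on the subsequence, which completes the proof. ∎

## 6. CONCLUSION

Under (A1) and (A2), GGL learning recovers the low spectrum and the eigenfunctions of a weighted Laplace–Beltrami operator from a correlation matrix alone. The problem selects a kernel and a bandwidth without being given the dimension or the density. The $\ell_1$ penalty and the measurement noise enter in the same way, and both widen that bandwidth. Our results give no rate of convergence. They do not cover manifolds with boundary, combinatorial Laplacian constraints, or the noiseless unpenalized case $a=0$.
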